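\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Self-confirming solutions and minimal exploration in\\ continuous-time q-learning under Tsallis entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Tsallis entropy with index $p>1$, the optimal policy may vanish on part of the action space, whereas the martingale characterization behind continuous-time q-learning relies on full support. We ask when the martingale condition, checked along the learner's own policy, still certifies optimality, and where further exploration is needed when it does not. We treat uniformly elliptic jump-diffusions with controlled drift, volatility, jump size and intensity, and assume no concavity. If part of the optimal support is separated, forward in time, from both the terminal time and the explored set, then a suboptimal solution of the martingale condition branches off the true one. Under a quantitative connectedness condition, every solution with the correct terminal policy is optimal, and a residual of size $\delta$ costs $o(\delta)$. The exponent in this condition is sharp. For nondegenerate periodic models, exploration is needed exactly at the finitely many points per period where a component of the optimal support is born. We apply these ideas to liquidation in a dark pool.

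\vspace{0.1in}
\noindent\textbf{Keywords}: Continuous-time q-learning, Tsallis entropy, martingale characterization, self-confirming solution, jump-diffusion processes, portfolio liquidation
\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL) models exploration by randomizing actions and rewarding their entropy \citep{WZZ}. In the q-learning theory of \citet{JZ}, a proposed value function and q-function are correct exactly when a certain observable process is a martingale. The data may come from the learner's own policy, so the learner can certify optimality just by following that policy. The theory has been extended to jump-diffusions by \citet{GLZ} and to nonsmooth value functions by \citet{ABCP}. These works use Shannon entropy, whose Gibbs policies try every action.

Tsallis entropy produces policies that discard poor actions altogether; see \citet{LCO} and \citet{NCG} in discrete time and \citet{DJ} in continuous time. \citet{BHYZ} develop q-learning for jump-diffusions under this entropy and present the compact support of the policy as its practical attraction. They also state martingale characterizations like those in the Shannon case. However, their proof (Section 3 therein) uses that the sampling policy charges every ball of actions, which a compactly supported policy need not do. Without this property the statements can fail; see Remark \ref{rem:false}. In the regime-switching extension of \citet{ZLXZ}, full support is part of the definition of admissibility, which leaves the compactly supported case aside.

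The present paper studies that case. \emph{When can a Tsallis policy certify its own optimality, and where must the learner explore when it cannot?} One might expect that every discarded action has to be tried. In fact, a Tsallis density decreases continuously to zero at the edge of its support, so a learner who is right on the support also knows where the edge must be. This information spreads along connected subsets of time--state--action space. The difficulty is that these sets depend on the value function, which is also being learned. A neglected action changes the value at earlier times, and the change can break the connection that would have revealed the action.

Our results are stated in terms of a \emph{pass height}, which measures how well a point of the optimal support is connected, forward in time, to the terminal time or to the explored set. They concern learners whose policy is correct at the terminal time, which is a static requirement (Remark \ref{rem:anchor}).
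\begin{itemize}
\item A negative pass height produces a suboptimal solution of the martingale condition on some horizon (Theorem \ref{thm:nec}).
\item If the actions of pass height at most $\varepsilon$ are worth $O(\varepsilon^\theta)$ with $\theta>1$, there is no such solution, and the certificate is stable (Theorem \ref{thm:suf}).
\item A bound $O(\varepsilon\log^2(1/\varepsilon))$ does not suffice, even when all pass heights are positive (Theorem \ref{thm:sharp}).
\item For nondegenerate periodic models, exploration is needed exactly at the \emph{birth points} of the optimal support (Theorem \ref{thm:birth}). The learner need not locate them, since any sufficiently fine net of test points certifies exact optimality (Corollary \ref{cor:net}).
\end{itemize}
Full-support exploration, as required in the works above, is the special case in which the explored set is everything.

Several ideas have antecedents elsewhere. Wrong beliefs that survive because the refuting action is never taken go back to \citet{Rot}, and the term \emph{self-confirming} is from \citet{FL}. \citet{ABHJ} observe that local experimentation suffices for smooth quasi-concave static payoffs. Regions reachable by local steps appear in safe optimization \citep{SGBK}, and parametric optimization knows that path-following can miss newly created optima \citep{GGJ}. The pass height is a time-directed mountain-pass value. To our knowledge, none of these works contains a criterion of the present kind or deals with feedback through an HJB equation.

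Section \ref{sec:form} describes the model. Section \ref{sec:main} proves the criterion and its sharpness. Section \ref{sec:min} determines the minimal exploration sets and treats arbitrary sampling grids. Section \ref{sec:app} returns to the financial examples of \citet{BHYZ}, and Section \ref{sec:con} concludes.

\medskip
\noindent{\bf Notations.}\quad We write $\sigma^2=\sigma\sigma^\top$, $A\circ B=\operatorname{tr}(AB^\top)$ and $\ip{\pi}{h}=\int_U\pi(u)h(u)du$. Set $Q_t=[t,T]\times\R^n\times U$ and $Q=Q_0$, with points $\zeta=(t,x,u)$. Thus $Q_T$ is the terminal face. The space $C^\alpha$, with norm $\|\cdot\|_\alpha$, consists of the bounded functions that are $\alpha$-H\"older for the distance $\mathsf d=|t-t'|^{1/2}+|x-x'|+|u-u'|$. For functions of $(t,x)$, $C^{2+\alpha}$ is the usual parabolic H\"older space. Its norm controls the $C^\alpha$ norms of $v,v_t,v_x,v_{xx}$ and the $\mathsf d$-Lipschitz constants of $v$ and $v_x$. Positive constants $c,C$ may change from line to line.

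\section{Problem Formulation}\label{sec:form}

\subsection{The controlled jump-diffusion and Tsallis policies}

We use the model of \citet{BHYZ}. Let $W$ be a Brownian motion and $N$ an independent Poisson measure with intensity $dt\,\nu(dz)\,dr$. The state follows
\begin{align}\label{eq:sde}
dX_s={}&b(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dW_s\nonumber\\
&+\int\varphi(s,X_{s-},u_s,z)\mathbf 1_{\{r\le\lambda(s,X_{s-},u_s)\}}N(ds,dz,dr).
\end{align}
The running and terminal rewards are $f$ and $g$. The generator, viewed as a function of $(t,x,u)$, is
\[
\cL v=b\cdot v_x+\tfrac12\sigma^2\circ v_{xx}+\lambda\int\big(v(t,x+\varphi)-v(t,x)\big)\nu(dz).
\]
\begin{itemize}
\item[\bf(A$_1$)] The set $U\subset\R^d$ is compact and convex with nonempty interior, and $\nu$ is finite. The functions $b,\sigma,\lambda\ge0$ and $\varphi(\cdot,z)$ are bounded and Lipschitz on $Q$, uniformly in $z$. The matrix $\sigma^2$ is uniformly positive definite.
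\end{itemize}

Fix a temperature $\gamma>0$ and an index $p>1$, and put
\[
l_p(a)=\frac{1-a^{p-1}}{p-1},\qquad m=\frac1{p-1},\qquad c_p=\Big(\frac{p-1}{p\gamma}\Big)^m .
\]
For $h\in C(U)$, let $\Phi(h)$ be the supremum of $\ip{\pi}{h+\gamma l_p(\pi)}$ over probability densities $\pi$. The unique maximizer is
\[
\pi[h]=c_p\big(h+\psi[h]\big)_+^m,
\]
where $\psi[h]$ is the unique constant that gives total mass one \citep[Section 2.3]{BHYZ}. Adding a constant to $h$ adds the same constant to $\Phi(h)$ and leaves $h+\psi[h]$ unchanged.

\begin{lemma}\label{lem:static}
For $h,h'$ in a bounded subset of $C(U)$, we have
\begin{itemize}
\item[\rm(i)] $|\psi[h]-\psi[h']|\le\|h-h'\|_\infty$ and $\|\pi[h]-\pi[h']\|_\infty\le C\|h-h'\|_\infty^{m\wedge1}$;
\item[\rm(ii)] $\ip{\pi[h']}{h-h'}\le\Phi(h)-\Phi(h')\le\ip{\pi[h]}{h-h'}$;
\item[\rm(iii)] $\Phi(h)-\ip{\pi[h']}{h+\gamma l_p(\pi[h'])}\le\ip{\pi[h]-\pi[h']}{h+\psi[h]-(h'+\psi[h'])_+}$.
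\end{itemize}
\end{lemma}

\begin{proof}
Item (i) follows from the monotonicity of the mass in $h+\psi$ and the local H\"older continuity of $a\mapsto a_+^m$. For (ii), use each maximizer as a competitor in the other problem. For (iii), the concave function $a\mapsto\gamma a\,l_p(a)$ has derivative $\frac{\gamma}{p-1}-(h'+\psi[h'])_+$ at $a=\pi[h']$. Apply the tangent inequality there, and note that constants integrate to zero against $\pi[h]-\pi[h']$.
\end{proof}

\subsection{Exploratory HJB equation and the optimal support}

We work with a classical solution of the exploratory HJB equation
\begin{equation}\label{eq:hjb}
V_t+\Phi(\cL V+f)=0,\qquad V(T,\cdot)=g,
\end{equation}
where $\Phi$ acts on the variable $u$.
\begin{itemize}
\item[\bf(A$_2$)] For some $\alpha\in(0,1)$, we have $f\in C^\alpha$, and \eqref{eq:hjb} has a solution $V\in C^{2+\alpha}$.
\end{itemize}
Assumptions {\bf(A$_1$)} and {\bf(A$_2$)} are in force throughout Sections \ref{sec:main} and \ref{sec:min}. Define
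\[
q^*=V_t+\cL V+f,\qquad G=q^*+\psi[q^*],\qquad \pi^*=c_pG_+^m,\qquad \Sigma=\{G>0\}\subset Q .
\]
Then $\Phi(q^*)=0$ and $G\in C^\alpha$. We call $G$ the \emph{height} and $\Sigma$ the \emph{optimal support}.

A policy is a bounded, jointly continuous density $\pi(u|t,x)$. The martingale problem for the averaged generator $\ip{\pi}{\cL\,\cdot}$ is well posed, since it is a bounded jump perturbation of a nondegenerate diffusion with continuous coefficients (\citealt{SV}; \citealt[Section 4.10]{EK}). With $\tilde X$ denoting its solution, the value of $\pi$ is
\[
J(t,x;\pi)=\Ex\Big[\int_t^T\ip{\pi}{f+\gamma l_p(\pi)}(s,\tilde X_s)ds+g(\tilde X_T)\Big].
\]
Dynkin's formula gives
\begin{equation}\label{eq:loss}
V(t,x)-J(t,x;\pi)=\Ex\int_t^TD^\pi(s,\tilde X_s)ds,\qquad D^\pi:=-\ip{\pi}{q^*+\gamma l_p(\pi)}\ge0 .
\end{equation}
The continuous function $D^\pi$ vanishes at $(t,x)$ exactly when $\pi(\cdot|t,x)=\pi^*(\cdot|t,x)$.

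We use one result from PDE theory, the linear Schauder estimate \citep[Theorem IV.5.1]{LSU}. Let $\beta\in(0,1)$ and $a,\bar b\in C^\beta([0,t_2]\times\R^n)$, with $a$ uniformly positive definite. For $0\le t_1<t_2$ and $r\in C^\beta([t_1,t_2]\times\R^n)$, there is a unique $w\in C^{2+\beta}$ with
\begin{equation}\label{eq:schauder}
w_t+\tfrac12a\circ w_{xx}+\bar b\cdot w_x=r,\quad w(t_2,\cdot)=0,\qquad\text{and}\qquad\|w\|_{2+\beta}\le C_S\|r\|_\beta .
\end{equation}
The constant $C_S$ does not depend on $t_1$, because $r$ can be extended to $[0,t_1]$ as a constant in time.

\section{Martingale Characterization without Full Support}\label{sec:main}

\subsection{What the martingale condition tests}

A \emph{candidate} on $[\tau,T]$, where $\tau<T$, is a pair $(\hat J,\hat q)$ such that $\hat J\in C^{2+\beta}$ for some $\beta\in(0,1)$, $\hat q$ is bounded and continuous on $Q_\tau$, and
\[
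\hat J(T,\cdot)=g,\qquad\Phi(\hat q)=0 .
\]
The last two conditions are the consistency conditions of \citet{BHYZ} for the policy generated by $\hat q$. The height, policy, support and residual of the candidate are
\[
\hat G=\hat q+\psi[\hat q],\qquad\hat\pi=c_p\hat G_+^m,\qquad\hat S=\{\hat G>0\},\qquad R=\hat J_t+\cL\hat J+f-\hat q .
\]
The candidate is \emph{optimal} if $\hat J=V$ and $\hat\pi=\pi^*$ on $[\tau,T]$.

Start \eqref{eq:sde} from $(t,x)$, draw an action from $\hat\pi$ at each point of a time grid, and hold it until the next grid point. The process used in q-learning is
\[
M_s=\hat J(s,X_s)+\int_t^s(f-\hat q)(l,X_l,u_l)dl .
\]
By It\^o's formula, $M$ is a martingale plus the drift $\int_t^sR(l,X_l,u_l)dl$.

\begin{proposition}\label{prop:test}
For any candidate, it holds that
\begin{itemize}
\item[\rm(i)] the expected total variation of the drift tends to zero with the mesh, for every initial point, if and only if $R=0$ on $\hat S$;
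\item[\rm(ii)] $M$ is a martingale for every initial point and every grid if and only if $R(s,y,u)=0$ whenever $(t,x,u)\in\hat S$ for some $t\le s$ and some $x$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\underline s$ be the last grid point not after $s$. The coefficients are bounded, so the variables $X_s$ are tight and $X_s-X_{\underline s}\to0$ in probability, uniformly in $s$. As $R$ is bounded and continuous,
\[
\Ex\int_t^T|R(s,X_s,u_s)|ds=\Ex\int_t^T\ip{\hat\pi}{|R|}(\underline s,X_{\underline s})ds+o(1).
\]
If $R=0$ on $\hat S$, the last integral is zero. Otherwise the continuous function $\ip{\hat\pi}{|R|}$ is positive at some $(t,x)$ with $t<T$. Started there, $X$ stays near $x$ for a short time with probability at least $1/2$, for every grid. The expectation is then bounded away from zero.

(ii) The condition is sufficient because $(\underline s,X_{\underline s},u_s)\in\hat S$ almost surely. Conversely, use the grid $\{t,T\}$. A continuous martingale of finite variation is constant, so $R(s,X_s,u_t)=0$ almost surely for almost every $s$. Given $u_t$, the law of $X_s$ has full support. Indeed, with positive probability and independently of $W$, the measure $N$ has no atom with $r\le\sup\lambda$, and $X$ is then a nondegenerate diffusion. The claim follows from the continuity of $R$.
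\end{proof}

Condition (i) is what an algorithm with a small time step observes, and it is the weaker of the two. We study it first and return to (ii) in Section \ref{sec:grids}. The proof of (i) also shows that data from another policy $\pi'$ test the identity $R=0$ on $\{\pi'>0\}$. We therefore describe additional exploration by an arbitrary set $E\subset Q$ on which the residual is checked.

\begin{definition}\label{def:conf}
Let $\delta\ge0$. A candidate is \emph{$(E,\delta)$-confirmed} if
\[
\text{(a) } |R|\le\delta\text{ on }\hat S\cup(E\cap Q_\tau),\qquad\qquad\text{(b) } Q_T\cap\{G>\delta\}\subset\hat S .
\]
For $\delta=0$ we say \emph{$E$-confirmed}, and if also $E=\emptyset$, \emph{self-confirming}. The set $E$ is \emph{sufficient} if every $E$-confirmed candidate, on every interval $[\tau,T]$, is optimal.
\end{definition}

By Dynkin's formula, an $E$-confirmed candidate satisfies $\hat J=J(\cdot,\cdot;\hat\pi)$.

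\begin{remark}\label{rem:anchor}
Condition (b) is static, because $\hat J=V$ at time $T$. Suppose that (a) holds with $\delta=0$. At time $T$ we have $\hat G+R=G+k(x)$ for some function $k$, and $k\ge0$ by normalization. So (b) says that the terminal policy is correct. It follows from (a) in two cases.

First, $\hat S\cap\Sigma\cap Q_T$ is open and closed in $\Sigma\cap Q_T$ and contains its points in $E$. Hence (b) holds if $E$ meets each component of $\Sigma\cap Q_T$. Second, each section of $\hat S$ at time $T$ is nonempty, open and closed in $\{u:G+k>0\}$. Hence (b) holds if the terminal Hamiltonian $\cL g+f$ is quasi-concave in $u$.
\end{remark}

\begin{remark}\label{rem:false}
Some further condition is needed. Take $b=\lambda=g=0$ and $\sigma=1$. Choose a Lipschitz $h$ with $\Phi(h)=0$ such that $\pi[h]$ vanishes on an open set, and a nonzero Lipschitz $\chi\ge0$ supported in that set. Let $f=h(u)+(T-t)\chi(u)$. The candidate $(0,h)$ has $M\equiv0$ on every grid, and its policy is admissible in the sense of \citet{BHYZ}. Yet $\pi^*=\pi[f(t,\cdot)]\ne\pi[h]$ when $T-t$ is large.
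\end{remark}

\begin{definition}
The \emph{pass height} of $\zeta=(t,x,u)$ is
\[
P_E(\zeta)=\sup\Big\{\min_{[0,1]}G(\phi(\cdot)):\ \phi\in C([0,1];Q_t),\ \phi(0)=\zeta,\ \phi(1)\in E\cup Q_T\Big\}.
\]
With $U_\varepsilon(t,x)=\{u:P_E(t,x,u)\le\varepsilon\}$, which is a closed set, we define
\begin{equation}\label{eq:Lambda}
\Lambda_E(\varepsilon)=\sup_{t,x}\Big[\int_{U_\varepsilon(t,x)}G\pi^*du+\Big(\int_{U_\varepsilon(t,x)}\pi^*du\Big)^2\Big].
\end{equation}
\end{definition}

The paths move freely in state and action and need not follow the dynamics. They may not go below the starting time. The quantity $\Lambda_E(\varepsilon)$ measures the cost of losing the actions that an error of size $\varepsilon$ could disconnect.

\subsection{Existence of suboptimal solutions}

\begin{theorem}\label{thm:nec}
If $P_E(\zeta)<0$ for some $\zeta\in\Sigma$, then $E$ is not sufficient. More precisely, on some interval $[\tau,T]$ there is an $E$-confirmed candidate with $\hat J\le V$ and $\hat J\ne V$.
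\end{theorem}

The proof rests on a short-time existence result, which uses only {\bf(A$_1$)}.

\begin{lemma}\label{lem:exist}
Let $h\in C^\alpha([t_1,t_0]\times\R^n\times U)$ with $t_1<t_0$. There are $\beta,\Delta>0$ and $w\in C^{2+\beta}([t_0-\Delta,t_0]\times\R^n)$ such that $w_t=\Phi(h-\cL w)$ and $w(t_0,\cdot)=0$.
\end{lemma}

\begin{proof}
Let $\beta=\min\{1/2,\alpha(m\wedge1)\}$ and $a(x)=\ip{\pi[h]}{\sigma^2}(t_0,x)$. By Lemma \ref{lem:static}(i), $a\in C^\beta$. We write the equation as
\[
w_t+\tfrac12a\circ w_{xx}=\mathcal F[w]:=\Phi(h-\cL w)+\tfrac12a\circ w_{xx}.
\]
For $\Delta\le1$, let $\mathcal B$ be the set of $w$ on $[t_0-\Delta,t_0]\times\R^n$ with $w(t_0,\cdot)=0$ and $\|w\|_{2+\beta}\le\varrho$. For $w\in\mathcal B$, the functions $w,w_x$ are $\mathsf d$-Lipschitz, and $w,w_x,w_{xx}$ vanish at $t_0$. Therefore
\[
|w|_*:=\|w\|_\beta+\|w_x\|_\beta+\|w_{xx}\|_\infty\le C\varrho\Delta^{\beta/2}.
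\]
The drift and jump terms of $\cL w$ have $C^\beta$ norm at most $C|w|_*$.

Take two points $\xi=(t,x)$ and $\xi'$, and let $\pi=\pi[(h-\cL w)(\xi,\cdot)]$. Lemma \ref{lem:static}(ii) gives
\[
\mathcal F[w](\xi)-\mathcal F[w](\xi')\le\tfrac12\big(a(x)-\ip{\pi}{\sigma^2(\xi,\cdot)}\big)\circ\big(w_{xx}(\xi)-w_{xx}(\xi')\big)+C(1+|w|_*)\mathsf d(\xi,\xi')^\beta .
\]
For fixed $\varrho$, Lemma \ref{lem:static}(i) shows that $a(x)-\ip{\pi}{\sigma^2(\xi,\cdot)}\to0$ as $\Delta\to0$, uniformly in $\xi$ and $w\in\mathcal B$. Exchanging $\xi$ and $\xi'$, we obtain
\[
\|\mathcal F[w]\|_\beta\le C_1(1+|w|_*)+o(1)\varrho,
\]
where $C_1$ does not depend on $\varrho$ or $\Delta$. Choose $\varrho=3C_SC_1$, and then $\Delta$ so small that the right-hand side is at most $3C_1$. The map that sends $w$ to the solution of \eqref{eq:schauder} with $\bar b=0$ and $r=\mathcal F[w]$ then takes $\mathcal B$ into itself.

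The set $\mathcal B$ is convex. It is compact for locally uniform convergence of $(w,w_t,w_x,w_{xx})$. If $w_j\to w$ in this topology, then $\mathcal F[w_j]\to\mathcal F[w]$ pointwise, so the map is continuous by uniqueness in \eqref{eq:schauder}. The Schauder--Tychonoff theorem gives a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Let $t$ be the time of $\zeta$. Then $t<T$, since $P_E=G$ on $Q_T$. Fix $0<\eta<-P_E(\zeta)$, and let $\Omega$ be the path component of $\zeta$ in $Q_t\cap\{G>-\eta\}$. It is open in $Q_t$, it does not meet $E\cup Q_T$, and $G=-\eta$ on its relative boundary. A segment that leaves $\Omega$ crosses this boundary. Hence
\[
\chi:=(G+\eta)\mathbf 1_\Omega\ge0\qquad\text{and}\qquad h:=q^*-\chi
\]
belong to $C^\alpha(Q_t)$.

Let $t_0\in(t,T]$ be the supremum of the times of the points of $\Omega\cap\Sigma$. This set is open in $Q_t$ and misses $Q_T$, so $G\le0$ on $\Omega\cap Q_{t_0}$. On $Q_{t_0}$ we thus have $(G-\chi)_+=G_+$ and $\chi\pi^*=0$. It follows that
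\begin{equation}\label{eq:late}
\psi[h]=\psi[q^*],\qquad\pi[h]=\pi^*,\qquad\Phi(h)=0\qquad\text{at all times }s\ge t_0 .
\end{equation}

Take $w$ from Lemma \ref{lem:exist} and let $\tau=t_0-\Delta$. By \eqref{eq:late}, $w_t(t_0,\cdot)=0$, so extending $w$ by zero to $[t_0,T]$ keeps it in $C^{2+\beta}$. Set
\[
\hat J=V-w,\qquad\hat q=h-w_t-\cL w .
\]
Then $\Phi(\hat q)=0$ and $R=\chi$, and (b) holds by \eqref{eq:late}.

On $Q_{t_0}$ we have $\hat G=G-\chi$. Both functions are uniformly continuous, so after decreasing $\Delta$,
\begin{equation}\label{eq:close}
|\hat G-(G-\chi)|\le\eta/2\qquad\text{on }Q_\tau .
\end{equation}
Since $G-\chi=-\eta$ on $\Omega$, the set $\hat S$ misses $\Omega$. Thus $R=0$ on $\hat S\cup(E\cap Q_\tau)$, and the candidate is $E$-confirmed. Finally, $\Omega\cap\Sigma$ contains points with time in $(\tau,T)$. At these points $\hat\pi=0<\pi^*$, and \eqref{eq:loss} gives $\hat J<V$ at the corresponding time and state.
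\end{proof}

This candidate is the optimal pair for the reward $f-\chi$, which agrees with $f$ on $\hat S\cup E$. So the obstruction affects every test that uses only observations on that set.

\subsection{Optimality and stability of confirmed solutions}

\begin{theorem}\label{thm:suf}
Suppose that, for some $C_0$ and some $1<\theta\le\min\{2,\frac p{p-1}\}$,
\begin{equation}\label{eq:crit}
\Lambda_E(\varepsilon)\le C_0\varepsilon^\theta,\qquad0<\varepsilon\le1 .
\end{equation}
Then $E$ is sufficient. Moreover, given $\beta\in(0,1)$, $K>0$ and $\theta'\in(1,\theta)$, there are $\delta_0,C>0$ such that every $(E,\delta)$-confirmed candidate with $\delta\le\delta_0$ and $\|\hat J\|_{2+\beta}\le K$ satisfies
\begin{equation}\label{eq:stab}
|V-\hat J|\le C\delta,\qquad0\le V-J(\cdot,\cdot;\hat\pi)\le C\delta^{\theta'} .
\end{equation}
\end{theorem}

The constants do not depend on the modulus of continuity of $\hat q$. We need two auxiliary results. In both, the candidate is $(E,\delta)$-confirmed, and we write
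\[
w=V-\hat J,\qquad e(t)=\delta+\sup_{Q_t}|\cL w|,\qquad k=\psi[\hat q]-\psi[q^*]-w_t .
\]
The function $e$ is continuous and nonincreasing, with $e(T)=\delta$. The function $k$ does not depend on $u$. From the definitions,
\begin{equation}\label{eq:ident}
w_t+\cL w=q^*-\hat q-R,\qquad\hat G=G+k-\cL w-R .
\end{equation}

\begin{lemma}\label{lem:path}
Let $t\in[\tau,T]$.
\begin{itemize}
\item[\rm(i)] On $(\operatorname{cl}\hat S\cup E)\cap Q_t$, we have $|\hat G-G-k|\le e(t)$ and $\hat G\ge G-2e(t)$.
\item[\rm(ii)] A path in $Q_t\cap\{G>2e(t)\}$ that ends in $E\cup Q_T$ lies entirely in $\hat S$.
\end{itemize}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:ident} and the continuity of $R$. If $k(s,x)<-e(t)$ for some $s\ge t$, then $\hat\pi<\pi^*$ wherever $\hat\pi(\cdot|s,x)>0$. This is impossible for two probability densities. So $k\ge-e(t)$, which gives the second bound.

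For (ii), the set of parameters at which the path lies in $\hat S$ is open, and it is closed by (i). It contains the endpoint, by (i) if the endpoint is in $E$ and by (b) if it is in $Q_T$.
\end{proof}

Let $U^0(s,x)=\{u:G>0\ge\hat G\}$ be the set of wrongly discarded actions, and put
\[
\mu=\int_{U^0}\pi^*du,\qquad\Gamma=\int_{U^0}G\pi^*du+\mu^2 .
\]

\begin{lemma}\label{lem:boot}
Fix $\beta$, $K$ and $1<\theta'<\theta\le\min\{2,\frac p{p-1}\}$. There is a constant $C$ with the following property. Suppose that $\|\hat J\|_{2+\beta}\le K$, that $e(t)\le\varepsilon\le1/4$, and that $\Gamma\le\varepsilon^\theta$ on $[t,T]\times\R^n$. Then, on $[t,T]\times\R^n$,
\[
D^{\hat\pi}\le C\varepsilon^\theta,\qquad|w|\le C(\delta+\varepsilon^\theta),\qquad e(t)\le C(\delta^{\theta'/\theta}+\varepsilon^{\theta'}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a pointwise bound.} Fix $(s,x)$ with $s\ge t$, and let $S=\{u:\hat G>0\}$. Note that $\mu\le1/2$. If $k>\varepsilon$, then $\hat G\ge G+(k-\varepsilon)$ on $S$, and so
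\[
1=\int_S\hat\pi\,du\ge\Big(1+\frac{k-\varepsilon}{\|G\|_\infty}\Big)^m(1-\mu).
\]
In all cases, therefore, $k\le\varepsilon+C\mu$. Also $\hat G\ge G-2\varepsilon$ on $S$, which gives
\[
\|\pi^*-\hat\pi\|_{L^1}=2\int(\pi^*-\hat\pi)_+du\le2\mu+C\varepsilon^{m\wedge1}.
\]
By Lemma \ref{lem:static}(iii), $D^{\hat\pi}\le\ip{\pi^*-\hat\pi}{G-\hat G_+}$. The complement of $S$ contributes $\int_{U^0}G\pi^*du$ to this integral. On $S$ we have $|G-\hat G+k|\le\varepsilon$ and $\int_S(\pi^*-\hat\pi)du=-\mu$. Hence
\[
D^{\hat\pi}\le\int_{U^0}G\pi^*du+k\mu+\varepsilon\|\pi^*-\hat\pi\|_{L^1}.
\]
Using $\varepsilon\mu\le\varepsilon^2+\mu^2$ and $\theta\le1+(m\wedge1)$, we conclude that
\begin{equation}\label{eq:super}
D^{\hat\pi}+\varepsilon\|\pi^*-\hat\pi\|_{L^1}\le C\big(\Gamma+\varepsilon^{1+(m\wedge1)}\big)\le C\varepsilon^\theta .
\end{equation}

\emph{Step 2: a linear equation for $w$.} Integrate the first identity in \eqref{eq:ident} against $\hat\pi$ and use $\Phi(\hat q)=0$. This yields
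\[
w_t+\ip{\pi^*}{\cL w}=-D^{\hat\pi}-\ip{\hat\pi}{R}+\ip{\pi^*-\hat\pi}{\cL w}.
\]
By \eqref{eq:super}, the right-hand side is at most $\delta+C\varepsilon^\theta$ in absolute value. Dynkin's formula gives the bound on $w$. The jump term is at most $C\sup|w|$, so
\[
r:=w_t+\tfrac12\ip{\pi^*}{\sigma^2}\circ w_{xx}+\ip{\pi^*}{b}\cdot w_x\qquad\text{satisfies}\qquad|r|\le C(\delta+\varepsilon^\theta).
\]

\emph{Step 3: interpolation.} The coefficients in $r$ belong to $C^{\beta_1}$ with $\beta_1=\min\{\beta,\alpha(m\wedge1)\}$. Together with $\|\hat J\|_{2+\beta}\le K$, this gives $\|r\|_{\beta_1}\le C$. Let $\beta_2=(1-\theta'/\theta)\beta_1$. Then
\[
\|r\|_{\beta_2}\le3\|r\|_\infty^{\theta'/\theta}\|r\|_{\beta_1}^{1-\theta'/\theta}\le C(\delta+\varepsilon^\theta)^{\theta'/\theta}.
\]
Applying \eqref{eq:schauder} on $[t,T]$ with exponent $\beta_2$ bounds $\sup_{Q_t}|\cL w|$ by a multiple of this quantity. This proves the estimate for $e(t)$.
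\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suf}]
By Lemma \ref{lem:path}(ii), $U^0(s,x)\subset U_{2e(s)}(s,x)$. So $\Gamma\le\Lambda_E(2e(t))$ on $[t,T]\times\R^n$. By monotonicity, \eqref{eq:crit} also holds at $\varepsilon=0$. We may thus apply Lemma \ref{lem:boot} with $\varepsilon$ equal to a fixed multiple of $e(t)$. There are $e_1,C_2>0$ such that
\[
e(t)\le e_1\quad\Longrightarrow\quad e(t)\le C_2\big(\delta^{\theta'/\theta}+e(t)^{\theta'}\big).
\]
Decrease $e_1$ so that $C_2e_1^{\theta'-1}\le1/2$. Then $e(t)\le e_1$ implies $e(t)\le2C_2\delta^{\theta'/\theta}$. Choose $\delta_0<e_1$ with $2C_2\delta_0^{\theta'/\theta}<e_1$. The continuous function $e$ starts from $e(T)=\delta$ and can never take the value $e_1$. Hence $e(\tau)\le2C_2\delta^{\theta'/\theta}$.

Lemma \ref{lem:boot} now gives $D^{\hat\pi}\le C\delta^{\theta'}$ and $|w|\le C\delta$, and \eqref{eq:stab} follows from \eqref{eq:loss}. For $\delta=0$ we get $w=0$ and $D^{\hat\pi}=0$, whatever $\beta$ and $K$ are.
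\end{proof}

\begin{remark}
If $P_E\ge cG^j$ on $\Sigma$, then $\Lambda_E(\varepsilon)\le C(\varepsilon^{(m+1)/j}+\varepsilon^{2m/j})$. So $E$ is sufficient whenever $j<\min\{p,2\}/(p-1)$. For the sparse entropy $p=2$, this reads $j<2$.
\end{remark}

\subsection{Sharpness of the exponent}

Theorem \ref{thm:nec} suggests that positive pass heights might be enough. They are not. In the next example, the connection to a useful action exists only because of the value that this action creates.

\begin{theorem}\label{thm:sharp}
For all $p>1$ and $\gamma>0$, there is a model satisfying {\bf(A$_1$)} and {\bf(A$_2$)} such that
\[
P_\emptyset>0\ \text{on }\Sigma,\qquad\Lambda_\emptyset(\varepsilon)\le C\varepsilon\log^2(1/\varepsilon)\ \text{for }0<\varepsilon\le1/2,
\]
and which has a suboptimal self-confirming candidate. In particular, Theorem \ref{thm:suf} fails for every $\theta<1$.
\end{theorem}

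\begin{proof}
\emph{Step 1: a family of static problems.} Let $n=d=1$. Write $v=c_pu/(m+1)$ and take $U=\{0\le v\le6\}$. Let $\lambda(u)$ equal $1$ for $v\le2$, equal $0$ for $v\ge3$, and be affine in between. Put
\[
h_y=\max\{-v,v-5\}+y\lambda,\qquad F(y)=\Phi(h_y)-\Phi(h_0).
\]
The function $F$ is $1$-Lipschitz. For $|y|\le1/2$, let $\psi=\psi[h_y]$ and $Y=y+\psi$. Then $-1/2\le\psi\le0$ and
\[
(h_y+\psi)_+=(Y-v)_++(\psi+v-5)_+,\qquad Y_+^{m+1}+(1+\psi)^{m+1}=1 .
\]
We call the two terms the left and right peaks. For $y\le0$ we have $\psi=0$, and the left peak is absent. For $y>0$, the height $Y$ increases with $y$, and $Y\le y\le Y+Y^{m+1}\le2Y$. Lemma \ref{lem:static}(i)--(ii) gives $F'=Y_+^{m+1}$. Thus $F(y)\sim y^{m+2}/(m+2)$ as $y\downarrow0$.

\emph{Step 2: the model and the candidate.} Take $b=g=0$, $\sigma=1$, a unit mass $\nu$, and $\varphi(x)=-\max\{-3,x\wedge3\}$. Define
\[
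y_1(x)=\operatorname{sgn}(x)\big((|x|-2)_+\wedge\tfrac14\big),\qquad j(x)=(1-|x|)_+,\qquad a(t)=e^{-1/(T-t)},
\]
and $f=h_{y_1+aj}-\Phi(h_{y_1})$. The candidate $\hat J=0$, $\hat q=h_{y_1}-\Phi(h_{y_1})$ has residual $R=aj\lambda$. Where $j\ne0$ we have $y_1=0$, so $\hat\pi$ is carried by $\{v>5\}$, on which $\lambda=0$. Since also $a(T)=0$, the candidate is self-confirming.

\emph{Step 3: the true solution.} Equation \eqref{eq:hjb} becomes
\[
V_t+\tfrac12V_{xx}+F(y)-F(y_1)=0,\qquad y(t,x)=y_1+aj+V(t,x+\varphi(x))-V(t,x).
\]
The data depend on time only through $T-t$. Lemma \ref{lem:exist}, with $h=f$ and $V=-w$, therefore gives {\bf(A$_2$)} for small $T$.

Let $\Psi(t)=\frac1{m+2}\int_t^Ta(s)^{m+2}ds$. We have $F(y)-F(y_1)=F(aj)+O(\|V(t,\cdot)\|_\infty)$. The heat-kernel representation and Gronwall's lemma give first $\|V(t,\cdot)\|_\infty\le C\Psi(t)$, and then
\[
V(t,x)=\Psi(t)\big(j(x)^{m+2}+o(1)\big)\qquad\text{as }T-t\to0,\text{ uniformly in }x .
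\]
In particular $V\ne0$, so the candidate is not optimal.

\emph{Step 4: pass heights.} Take $T$ small. On $[-2,2]$, using $a\ge\Psi$,
\[
y=aj+\Psi\big(1-j^{m+2}+o(1)\big)\ge\Psi/2 .
\]
Everywhere, $|y-y_1|\le2a\le1/8$. The function $y-y_1$ has Lipschitz constant less than $1$ in $x$, because $V_x\to0$ uniformly as $T-t\to0$. Consequently $y$ is negative for $x\le-9/4$, increasing on $[-9/4,-2]$ and on $[2,9/4]$, and at least $1/8$ for $x\ge9/4$.

From a point of the left peak, move to $u=0$, then right to $\max\{x,3\}$, then forward to time $T$. For $t<T$ this gives $P_\emptyset\ge c\min\{G,\Psi(t)\}$ if $x<2$, and $P_\emptyset\ge cG$ if $x\ge2$. From the right peak, move to $v=6$ and then forward in time, which gives $P_\emptyset\ge G/2$. Hence $P_\emptyset>0$ on $\Sigma$.

The actions with $0<G\le C\varepsilon$ form a set of length $O(\varepsilon)$ and contribute $O(\varepsilon^{m+2})$ to \eqref{eq:Lambda}. The only other contribution is from the left peak, when $x<2$ and $\Psi(t)\le C\varepsilon$. Its height is then at most $2a$, so it contributes $O(a^{m+2})$.

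Integrating over $[t,t+(T-t)^2]$ shows that $\Psi(t)\ge c(T-t)^2a(t)^{m+2}$. If $a^{m+2}>\varepsilon$, then $(T-t)^{-1}\le\log(1/\varepsilon)$. In that case $\Psi(t)\le C\varepsilon$ gives $a^{m+2}\le C\varepsilon\log^2(1/\varepsilon)$, which completes the proof.
\end{proof}

\section{Minimal Exploration under Tsallis Entropy}\label{sec:min}

\subsection{Birth points of the optimal support}

For nondegenerate supports, Theorems \ref{thm:nec} and \ref{thm:suf} identify the places that need exploration. In this subsection we write $y=(x,u)$.
\begin{itemize}
\item[\bf(A$_3$)] The height $G$ is $\mathbb Z^n$-periodic in $x$ and negative for $u\in\partial U$. It is the product of a periodic function $\Theta\in C^2(Q)$ and a function lying between two positive constants. At each point where $\Theta=0$ and $\Theta_y=0$, we have $0<t<T$, $\Theta_t\ne0$ and $\det\Theta_{yy}\ne0$. If $p\ge3$, then $\Theta$, $\Theta_u$ and $\Theta_{uu}$ have no common zero.
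\end{itemize}
A \emph{birth point} is a point at which
\[
\Theta=0,\qquad\Theta_y=0,\qquad\Theta_t<0,\qquad\Theta_{yy}\text{ is negative definite}.
\]
As time decreases through such a point, the time section of $\Sigma$ gains a new component. The map $(\Theta,\Theta_y)$ has nonzero Jacobian $\Theta_t\det\Theta_{yy}$ at its zeros, so there are finitely many birth points per period.

\begin{theorem}\label{thm:birth}
Let {\bf(A$_3$)} hold.
\begin{itemize}
\item[\rm(i)] If $E$ is sufficient, then its closure contains every birth point.
\item[\rm(ii)] If $E$ contains all points of $Q$ within some positive distance of the birth points, then \eqref{eq:crit} holds. Hence $E$ is sufficient and \eqref{eq:stab} applies.
\end{itemize}
In particular, all self-confirming candidates are optimal if and only if there is no birth point.
\end{theorem}

\begin{proof}
(i) Let $(t_0,y_0)$ be a birth point outside $\operatorname{cl}E$. For small $r$, the cylinder $\{|t-t_0|\le r^3,\ |y-y_0|\le r\}$ misses $E\cup Q_T$. By Taylor's formula, $\Theta<0$ on its lateral boundary and on its face $t=t_0+r^3$, while $\Theta>0$ at $\zeta=(t_0-r^3,y_0)$. Every path in the definition of $P_E(\zeta)$ meets one of these two compact sets. So $P_E(\zeta)<0$, and Theorem \ref{thm:nec} applies.

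(ii) We work modulo the period, so that $Q$ is compact; paths can be lifted afterwards. Let $Z$ be the closed set on which $\Theta_y=0$, $\Theta_{yy}\le0$ and $\Theta_t\le0$. Its points with $\Theta=0$ are the birth points. By compactness, $Z\cap\{0\le\Theta\le\eta\}\subset E$ for some $\eta>0$.

Let $\zeta\in\Sigma$ have time $t$, and put $a=\Theta(\zeta)\wedge\eta$. Let $\mathcal C$ be the connected component of $\zeta$ in the compact set $Q_t\cap\{\Theta\ge a\}$. Choose $\zeta'\in\mathcal C$ with the largest time $t'$.

If $t'<T$, we claim that $\Theta(\zeta')=a$ and $\zeta'\in Z$. If $\Theta(\zeta')>a$ or $\Theta_t(\zeta')>0$, then $\mathcal C$ contains later points. If $\Theta_y(\zeta')\ne0$, or if $\Theta_{yy}(\zeta')$ has a positive eigenvalue, then a short segment in $\mathcal C$ at time $t'$ reaches a point with $\Theta>a$. Again $\mathcal C$ contains later points. This proves the claim, so in all cases $\zeta'\in E\cup Q_T$.

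The connected set $\mathcal C$ lies in one path component of the relatively open set $Q_t\cap\{\Theta>a/2\}$. Therefore $P_E\ge cG$ on $\Sigma$. It remains to show that, for some $\theta>1$,
\begin{equation}\label{eq:shallow}
\int_{\{G\le\varepsilon\}}G\pi^*du+\Big(\int_{\{G\le\varepsilon\}}\pi^*du\Big)^2\le C\varepsilon^\theta .
\end{equation}
The left-hand side is $O(\varepsilon^{m+1}+\varepsilon^{2m})$, which is enough if $p<3$. If $p\ge3$, cover $\{\Theta=0\}$ by finitely many balls, on each of which a first or second derivative of $\Theta$ in some fixed $u$-direction is bounded away from zero. On each segment in that direction, the set $\{|\Theta|\le C\varepsilon\}$ has length $O(\varepsilon^{1/2})$. The left-hand side of \eqref{eq:shallow} is then $O(\varepsilon^{m+1}+\varepsilon^{2m+1})$.
\end{proof}

Thus components of the support may move, split, merge or disappear backward in time without any need for exploration. The birth points depend on the unknown model, but on a fixed horizon they need not be known.

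\begin{corollary}\label{cor:net}
Let {\bf(A$_3$)} hold, and fix $\beta$ and $K$. There is $r>0$ such that, if every point of $Q$ is within Euclidean distance $r$ of $E$, then every $E$-confirmed candidate on $[0,T]$ with $\|\hat J\|_{2+\beta}\le K$ is optimal.
\end{corollary}

\begin{proof}
Any point with time $t$ is joined to $E\cup Q_T$ by a segment in $Q_t$ of length at most $2r$. So $P_E\ge G-\omega$, where $0<\omega=\omega(r)\to0$ as $r\to0$. By Lemma \ref{lem:path}(ii), $G\le2e(t)+\omega$ on $U^0(s,x)$ for $s\ge t$. For small $r$, \eqref{eq:shallow} and Lemma \ref{lem:boot} then show that $e(t)\le\omega$ implies $e(t)\le C\omega^{\theta'}<\omega$. By continuity, $e(0)<\omega$.

We now allow paths in all of $Q$. By {\bf(A$_3$)} and compactness, $\Theta$ has no local maximum on $Q$ with value in $[0,\eta]$, for some $\eta>0$. For $\zeta\in\Sigma$, the component of $\zeta$ in $\{\Theta>\Theta(\zeta)/2\}$, taken modulo the period, contains a local maximum. Its value exceeds $\eta$, so for small $r$ it is joined to $E$ by a segment in $\{\Theta>\eta/2\}$. Hence $\zeta$ is joined to $E$ by a path on which $G\ge cG(\zeta)$, with $c$ independent of $r$.

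Lemma \ref{lem:path}(ii) with $t=0$ gives $G\le Ce(0)$ on every $U^0(s,x)$. Then \eqref{eq:shallow} and Lemma \ref{lem:boot} give $e(0)\le Ce(0)^{\theta'}$. Since $e(0)<\omega$, this forces $e(0)=0$ for small $r$. Lemma \ref{lem:boot} with $\varepsilon=0$ finishes the proof.
\end{proof}

\begin{remark}
For $p<3$, any periodic model with $G<0$ on $\partial U$ satisfies {\bf(A$_3$)} after a uniformly small change of $f$. Indeed, by Thom's transversality theorem, $G$ is uniformly approximated by smooth $\Theta$ with the required properties. Put $G'=(c_p\int\Theta_+^mdu)^{-1/m}\Theta$ and replace $f$ by $f+G'-\Phi(G')-q^*$. The same $V$ solves \eqref{eq:hjb}, and the new height is $G'$.
\end{remark}

\subsection{The martingale condition on arbitrary grids}\label{sec:grids}

\citet{BHYZ} require $M$ to be a martingale on every grid. By Proposition \ref{prop:test}(ii), an action used in one state is then tested in all states. The criterion keeps its form once the state is projected out.

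Let $\bar G(t,u)=\sup_xG(t,x,u)$. Let $\bar P(t,u)$ be the supremum of $\min\bar G$ over paths in $[t,T]\times U$ from $(t,u)$ to $\{T\}\times U$. Define $\bar\Lambda$ by \eqref{eq:Lambda}, with $\min\{G,\bar P\}$ in place of $P_E$. Call a candidate \emph{grid-confirmed} if it satisfies (b) with $\delta=0$ and $M$ is a martingale for every initial point and grid.

\begin{theorem}
If $\bar P<0<\bar G$ at some point, then there is a suboptimal grid-confirmed candidate on some interval $[\tau,T]$. If $\bar\Lambda$ satisfies \eqref{eq:crit}, then every grid-confirmed candidate is optimal.
\end{theorem}

\begin{proof}
Let $\bar P<0<\bar G$ at $(t,u)$, and fix $0<\eta<-\bar P(t,u)$. Let $\bar\Omega$ be the component of $(t,u)$ in $\{\bar G>-\eta\}\cap([t,T]\times U)$. Repeat the proof of Theorem \ref{thm:nec} with
\[
\Omega=\{(s,x,u'):(s,u')\in\bar\Omega,\ G(s,x,u')>-\eta\}.
\]
After choosing $\Delta$, multiply $\chi$ by a Lipschitz cutoff in time that equals $1$ up to $t_0$ and $0$ after $t_0+\Delta$. This changes neither $w$ nor $\hat\pi$.

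Let $(s,x,u')\in\hat S$. By \eqref{eq:close}, $G(s,x,u')>-\eta/2$ and $(s,u')\notin\bar\Omega$. For small $\Delta$, uniform continuity gives $G(s',x,u')>-\eta$ for all $s'\in[s,T]$ with $s'\le t_0+\Delta$. Hence $(s',u')\notin\bar\Omega$ for these $s'$. Thus $R=\chi$ vanishes at $(s',y,u')$ for all $s'\ge s$ and all $y$, and Proposition \ref{prop:test}(ii) applies.

For the second statement, let $\bar S$ be the projection of $\hat S$ to the variables $(s,u)$. By Proposition \ref{prop:test}(ii), the candidate is $E$-confirmed for $E=\{(s,x,u):(s,u)\in\operatorname{cl}\bar S\}$. By Lemma \ref{lem:path}(i), the trace of $\bar S$ on $\{\bar G>2e(t),\ s\ge t\}$ is open and closed. By (b), it contains the points of that set with $s=T$. So $\min\{G,\bar P\}>2e(t)$ at $(t,x,u)$ implies first $(t,x,u)\in E$, and then $(t,x,u)\in\hat S$. This replaces Lemma \ref{lem:path}(ii) in the proof of Theorem \ref{thm:suf}.
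\end{proof}

\section{Applications}\label{sec:app}

The two examples of \citet{BHYZ} have $U=\R^2$ and unbounded coefficients, so we treat them directly. In this section a candidate has $\hat J\in C^{1,2}$ up to time $T$, its $\hat q$ and $\psi[\hat q]$ are continuous, and the consistency conditions hold. No growth condition or parametric form is imposed. We use Definition \ref{def:conf} with $\delta=0$.

\subsection{The optimal portfolio liquidation problem}

An investor sells at rate $u_1$ on an exchange and posts an order $u_2$ in a dark pool. We add a bounded continuous fee $\rho$, earned by lending the inventory $x-u_2$ that is not committed to the pool. With positive constants $\kappa,c,\lambda,\ell$,
\[
\cL v=-u_1v_x+\lambda\big(v(t,x-u_2)-v(t,x)\big),\qquad f=-\kappa u_1^2-cx^2+\rho(x-u_2),\qquad g=-\ell x^2 .
\]
The case $\rho=0$ is the penalized problem of \citet{BHYZ}. Let $A$ solve
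\[
A'=-\frac{A^2}{2\kappa}+\lambda A+2c,\qquad A(T)=-2\ell .
\]
As $T-t$ grows, $A$ moves monotonically from $-2\ell$ towards $A_\infty=\kappa\lambda-\sqrt{\kappa^2\lambda^2+4\kappa c}<0$. In the variables $v=u_1+Ax/(2\kappa)$ and $y=x-u_2$, put
\[
H_t=-\kappa v^2+\tfrac12\lambda A(t)y^2+\rho(y).
\]
Substitution shows that $V=\frac12Ax^2+\int_t^T\Phi(H_s)ds$ solves \eqref{eq:hjb}, with $G=H_t+\psi[H_t]$.

The Hamiltonian of a candidate contains $\hat J(t,x-u_2)$. It is therefore not known in advance to be concave, even when $\rho=0$.

\begin{proposition}
\begin{itemize}
\item[\rm(i)] If $\rho=0$, every candidate with $R=0$ on $\hat S$ is optimal.
\item[\rm(ii)] Let $\rho(y)=\bar\rho\min\{(y-y_0)_+,1\}$. One can choose $y_0,\bar\rho,\ell>0$ so that the following holds for all large $T$. The solution for $\rho=0$ is self-confirming, and its loss at time $0$ grows linearly in $T$. The set $\Sigma$ has exactly two components, one of which misses $Q_T$. If $E$ contains a single point of that component, every $E$-confirmed candidate on $[0,T]$ is optimal.
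\end{itemize}
\end{proposition}

\begin{proof}
We first show, for any $\rho$, that $R=0$ on $\hat S$ implies $\hat J_x=Ax$. Use the variables $v=u_1+\hat J_x/(2\kappa)$ and $y=x-u_2$. Then
\[
\hat G+R=-\kappa v^2+\lambda\hat J(t,y)+\rho(y)+k(t,x),
\]
where $k=Z+\psi[\hat q]$ and $Z=\hat J_t+\hat J_x^2/(4\kappa)-\lambda\hat J-cx^2$. The set $\hat S$ is open and closed in $\{\hat G+R>0\}$.

Fix $t$, and let $S_x$ be the section of $\hat S$ in the variables $(v,y)$. Let $x_1$ minimize $k(t,\cdot)$ on a compact interval $I$. Then $\hat G+R>0$ on $I\times S_{x_1}$, so $S_{x_1}\subset S_x$ for $x\in I$. Each section carries mass one, which forces $k(t,x)=k(t,x_1)$. Every point of $I$ is thus a minimizer, and neither $k$ nor $S_x$ depends on $x$.

Consistency gives $\psi[\hat q]=\ip{\hat\pi}{\hat G+\gamma l_p(\hat\pi)}$, so $\psi[\hat q]$ and $Z$ do not depend on $x$ either. Hence $\hat J_t$ is $C^1$ in $x$, and $\varpi=\hat J_x$ is $C^1$ with
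\[
\varpi_t+\varpi\varpi_x/(2\kappa)=\lambda\varpi+2cx .
\]
Along $\dot x=\varpi/(2\kappa)$, the pair $(x,\varpi)$ solves a linear system and so exists up to time $T$. The difference $\varpi-Ax$ has derivative $(\lambda-A/(2\kappa))(\varpi-Ax)$ and vanishes at $T$. Thus $\hat J_x=Ax$.

It follows that $\hat G+R=G+k_1(t)$, and $k_1\ge0$ by normalization. Therefore $\hat S\cap\Sigma$ is a union of components of $\Sigma$, and it contains every point of $\Sigma$ where $R=0$. If $\Sigma\subset\hat S$, then $\hat\pi\ge\pi^*$, so $\hat\pi=\pi^*$, and consistency gives $\hat J=V$.

(i) The sections of $\{G+k_1>0\}$ are convex, so they coincide with those of $\hat S$. Hence $\Sigma\subset\hat S$.

(ii) Let $H^0_t$ denote $H_t$ with $\rho=0$. By scaling, $\psi[H^0_t]=\psi_0(|A(t)|)$, where $\psi_0(a)=C_3a^{(p-1)/(2p)}$ for a constant $C_3>0$. Choose $y_0$ so that $\psi_0(a)<\lambda ay_0^2/2$ for all $a\ge|A_\infty|$. On that range, the function
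\[
\Xi(a)=\psi_0(a)+\max_{y\ge y_0}\big(\rho(y)-\tfrac12\lambda ay^2\big)
\]
decreases strictly to $-\infty$. Choose $\bar\rho$ with $\Xi(|A_\infty|)>0$, and then $\ell$ with $2\ell>|A_\infty|$ and $\Xi(2\ell)<0$. Now $|A|$ increases with $t$.

The policy $\pi[H_t^0]$ is carried by $\{y<y_0\}$, where the residual $\rho(y)$ vanishes. It equals $\pi[H_t]$ exactly when $\Xi(|A(t)|)\le0$, and in particular at time $T$. So the solution for $\rho=0$ is self-confirming. Its loss at time $0$ is $\int_0^T(\Phi(H_s)-\Phi(H^0_s))ds$. The integrand is nonnegative and has a positive limit as $T-s\to\infty$.

Since $\psi[H_t]\le\psi[H^0_t]$, the set $\Sigma$ misses $\{y=y_0\}$. On each side of this hyperplane its sections are convex. For $y>y_0$, they are nonempty exactly when $\Xi(|A(t)|)>0$. For large $T$ this is an interval $[0,t_0)$ with $0<t_0<T$. For $y<y_0$, they are nonempty exactly when $c_p\int(H_t)_+^mdu<1$. This is an interval containing $T$, because $H_t$ decreases with $t$. Hence $\Sigma$ has two components. Condition (b) places the one that meets $Q_T$ in $\hat S$, and the point of $E$ does the same for the other.
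\end{proof}

\subsection{The repo rate control problem}

In the second example of \citet{BHYZ}, the action enters only through the drift $(\mu_1u_1+\mu_2u_2)x$ and a convex quadratic cost. Hence $\hat G+R$ is concave in $u$ for every candidate. If $R=0$ on $\hat S$, each section of $\hat S$ is nonempty, open and closed in the convex set $\{u:\hat G+R>0\}$, and so equals it. Then $\hat\pi=\pi[\cL\hat J+f]$, and $\hat J$ solves \eqref{eq:hjb}. In this model, the on-policy condition recovers the full HJB equation without exploration.

\section{Conclusions}\label{sec:con}

Whether a compactly supported Tsallis policy can certify its own optimality depends on how the optimal support is connected forward in time. In nondegenerate models, once the terminal policy is correct, the births of new components are the only places that require exploration. The results concern exact and approximate solutions of the martingale condition, and they do not assert that a particular algorithm converges. The general theory assumes uniform ellipticity and a classical value function, and it does not decide the borderline case $\Lambda_E(\varepsilon)=O(\varepsilon)$. It would also be useful to know whether an adaptive scheme can find the birth points with far fewer tests than the net of Corollary \ref{cor:net}.

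\begin{thebibliography}{99}\small

\bibitem[Aghion et~al.(1991)]{ABHJ} Aghion P, Bolton P, Harris C, Jullien B (1991) Optimal learning by experimentation. \emph{Rev. Econom. Stud.} 58:621--654.

\bibitem[Asero et~al.(2026)]{ABCP} Asero M, Bandini E, Cosso A, Perelli L (2026) Continuous-time q-learning with nonsmooth value functions: a BSDE approach. arXiv:2610.20169.

\bibitem[Bo et~al.(2024)]{BHYZ} Bo L, Huang Y, Yu X, Zhang T (2024) Continuous-time q-learning in jump-diffusion models under Tsallis entropy. arXiv:2407.03888.

\bibitem[Donnelly and Jaimungal(2024)]{DJ} Donnelly R, Jaimungal S (2024) Exploratory control with Tsallis entropy for latent factor models. \emph{SIAM J. Financial Math.} 15:26--53.

\bibitem[Ethier and Kurtz(1986)]{EK} Ethier SN, Kurtz TG (1986) \emph{Markov Processes: Characterization and Convergence} (Wiley).

\bibitem[Fudenberg and Levine(1993)]{FL} Fudenberg D, Levine DK (1993) Self-confirming equilibrium. \emph{Econometrica} 61:523--545.

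\bibitem[Gao et~al.(2024)]{GLZ} Gao X, Li L, Zhou XY (2024) Reinforcement learning for jump-diffusions, with financial applications. arXiv:2405.16449.

\bibitem[Guddat et~al.(1990)]{GGJ} Guddat J, Guerra Vazquez F, Jongen HTh (1990) \emph{Parametric Optimization: Singularities, Pathfollowing and Jumps} (Teubner and Wiley).

\bibitem[Jia and Zhou(2023)]{JZ} Jia Y, Zhou XY (2023) q-Learning in continuous time. \emph{J. Mach. Learn. Res.} 24(161):1--61.

\bibitem[Lady\v{z}enskaja et~al.(1968)]{LSU} Lady\v{z}enskaja OA, Solonnikov VA, Ural'ceva NN (1968) \emph{Linear and Quasi-linear Equations of Parabolic Type} (American Mathematical Society).

\bibitem[Lee et~al.(2018)]{LCO} Lee K, Choi S, Oh S (2018) Sparse Markov decision processes with causal sparse Tsallis entropy regularization for reinforcement learning. \emph{IEEE Robot. Autom. Lett.} 3:1466--1473.

\bibitem[Nachum et~al.(2018)]{NCG} Nachum O, Chow Y, Ghavamzadeh M (2018) Path consistency learning in Tsallis entropy regularized MDPs. arXiv:1802.03501.

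\bibitem[Rothschild(1974)]{Rot} Rothschild M (1974) A two-armed bandit theory of market pricing. \emph{J. Econom. Theory} 9:185--202.

\bibitem[Stroock and Varadhan(1979)]{SV} Stroock DW, Varadhan SRS (1979) \emph{Multidimensional Diffusion Processes} (Springer).

\bibitem[Sui et~al.(2015)]{SGBK} Sui Y, Gotovos A, Burdick J, Krause A (2015) Safe exploration for optimization with Gaussian processes. \emph{Proc. 32nd ICML}, 997--1005.

\bibitem[Wang et~al.(2020)]{WZZ} Wang H, Zariphopoulou T, Zhou XY (2020) Reinforcement learning in continuous time and space: a stochastic control approach. \emph{J. Mach. Learn. Res.} 21(198):1--34.

\bibitem[Zhang et~al.(2026)]{ZLXZ} Zhang M, Li X, Xiong J, Zhang X (2026) Continuous-time q-learning for Markov regime-switching system under Tsallis entropy. arXiv:2601.19299.

\end{thebibliography}
\end{document}
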